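\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\intercal}}

\begin{document}

\title{Escaping Degeneracy Without a Guide:\\
A Randomized Pivot Rule for 0/1 and Half-Integral LPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programs over 0/1 polytopes can be solved with polynomially many Simplex pivots. The known rules that achieve this need a guide, such as a steepest edge or an optimal vertex, and obtain it by solving a linear program with some other algorithm. Black, Kafer and Sanit\`a asked for a simpler rule with the same effect.

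We give a randomized rule that needs no guide. It stores $O(m)$ numbers and adds $O(m)$ arithmetic operations to a Simplex iteration, where $m$ is the number of inequalities. Suppose that the constraint matrix is integral with subdeterminants bounded by $\Delta$, that the inequalities include $0\le x\le 1$, and that all vertices lie in $\{0,\frac12,1\}^n$. From any feasible basis and for any objective, the rule reaches an optimal vertex in an expected number of pivots polynomial in $m$ and $\log\Delta$. Every pivot, degenerate or not, uses an improving direction. For an arbitrary linear program with integer data, started at a basis on a shadow, the same method finds with high probability a $(1+\varepsilon)$-approximate shadow edge, in a number of pivots polynomial in the input size and $1/\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear programming is the problem of maximizing a linear function over a polyhedron, and the Simplex method has been a standard way to solve it since the 1940s. Strongly polynomial algorithms for linear programs (LPs) have recently been announced (see \cite{LTF} and the references there). They are not Simplex methods, and it remains unknown whether some pivot rule makes the Simplex method polynomial.

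The method keeps a \emph{basis}, a set of $n$ independent inequalities that are tight at the current vertex. A \emph{Simplex pivot} releases one of them so as to obtain an improving direction, and replaces it by an inequality that blocks this direction. If the direction is blocked at once, the vertex does not change and the pivot is \emph{degenerate}. A polynomial rule must leave every vertex quickly, and it must leave along edges that form a short path.

The natural test case is that of 0/1 polytopes. Here short monotone paths always exist \cite{Nad}, although other monotone paths can be exponentially long \cite{BDL}. Black, De Loera, Kafer and Sanit\`a \cite{BDKS} gave rules for 0/1-LPs with polynomially many non-degenerate pivots, leaving open the number of degenerate ones. Kukharenko and Sanit\`a \cite{KS} showed that linearly many pivots suffice to leave a vertex of any LP if an improving feasible direction is given. Black, Kafer and Sanit\`a \cite{BKS} showed that a given \emph{shadow edge} can be reached just as quickly from a compatible basis. This yields a polynomial rule for 0/1-LPs, provided that some non-improving basis exchanges are allowed at each vertex. Sanit\`a \cite{San} then proved that $O(n^3)$ Simplex pivots suffice for every 0/1-LP, using an optimal vertex as a target.

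The last three results all rely on a \emph{guide}: a direction, an edge or a vertex that is handed to the rule. In general the guide is found by solving an LP, so the pivots retrace progress that another algorithm has already made. The authors of \cite{BKS} point this out, and pose the challenge of obtaining the same effect with a simpler rule.

\medskip\noindent
\emph{Our results.}
We meet this challenge with randomized rules that are \emph{local}. Such a rule stores $O(m)$ numbers, where $m$ is the number of inequalities. In each iteration it reads only the right-hand side, the objective row and one column of the tableau, and it performs $O(m)$ arithmetic operations.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:01}. It concerns LPs whose vertices lie in $\{0,\frac12,1\}^n$, whose constraint matrix is integral with subdeterminants bounded by $\Delta$, and whose description includes the bounds $0\le x\le1$, as in \cite{BKS}. From any basis, a local rule reaches an optimal vertex with an expected number of Simplex pivots polynomial in $m$ and $\log\Delta$. The bound is independent of the objective. For matrices with entries in $\{0,\pm1\}$, for instance, it is a polynomial in $m$ alone. Half-integral polytopes were known to have short monotone paths \cite{Bla23}, but they are not covered by \cite{BKS,San}. On 0/1 polytopes, the guided bounds in those papers are much smaller than ours and do not depend on $m$ or $\Delta$.

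The mechanism applies to every LP. Theorem~\ref{thm:shadow} in Section~\ref{sec:shadow} starts from a compatible basis, like the main theorem of \cite{BKS}, but it is not told the shadow edge. With high probability it finds an edge whose slope is within a factor $1+\varepsilon$ of the best one. For integer data, the number of pivots is polynomial in the input size and $1/\varepsilon$. Leaving a degenerate vertex is as hard as linear programming \cite{Meg}, so these pivots do the work of an LP algorithm.

Both rules modify the ratio tests of the parametric Simplex method \cite{GS}: each numerator is replaced by its positive part plus a fresh exponential random variable. Tolerating small infeasibilities in order to force positive steps is the idea behind the ratio test of Harris \cite{Har} and the \textsc{expand} procedure \cite{GMSW}, which can cycle \cite{HM}. Our main technical point is that, with exponential shifts, the total infeasibility grows only logarithmically with the number of pivots. We prove this by comparing a run with its time reversal. The exponential shifts resemble the clocks of event-chain Monte Carlo \cite{MKK}, and the comparison is in the spirit of Crooks' fluctuation theorem \cite{Cro}. We also use Chubanov's idea of repeatedly halving upper bounds on variables \cite{Chu}, and we lock tight inequalities as in \cite{BKS,San}. Kelner and Spielman \cite{KeS} earlier combined shadows, random perturbation and rescaling into a polynomial LP algorithm. Their algorithm restarts on a sequence of auxiliary polytopes, whereas ours is one run of the Simplex method on the given LP.

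\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setting}
We study LPs
\begin{equation}\label{lp}
\max\{c^\T x: Ax\le b,\ x\in\R^n\},
\end{equation}
where $A$ has rank $n$ and rows $a_1,\dots,a_m$. No genericity is assumed, and redundant rows are allowed. When $A$ is integral, $\Delta$ denotes a known upper bound on the absolute values of its subdeterminants, such as Hadamard's bound. We write $\alpha^+=\max(\alpha,0)$ and $\alpha^-=\max(-\alpha,0)$, also coordinatewise. The \emph{infeasibility} of a vector $p$ is $h(p)=\sum_j p_j^-$.

\paragraph{Bases, multipliers, pivots}
Let $T(x)$ be the set of rows tight at a vertex $x$. A \emph{basis} at $x$ is a set $B\subseteq T(x)$ of $n$ linearly independent rows. Its \emph{multipliers} $y_i$ are defined by $c=\sum_{i\in B}y_ia_i$, and $B$ is \emph{optimal} if they are all nonnegative. For $i\in B$, the \emph{pivot-direction} $z=z(B,i)$ is defined by $a_i^\T z=-1$ and $a_l^\T z=0$ for $l\in B-i$. Thus $c^\T z=-y_i$.

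A \emph{Simplex pivot} chooses $i$ with $y_i<0$, moves as far as possible along $z$ to a vertex $x'$, and replaces $i$ by some $j\in T(x')$ with $a_j^\T z>0$. If $a_j^\T z\le0$ for all $j\in T(x)$, then $z$ is an \emph{edge-direction}. Otherwise $x'=x$ and the pivot is degenerate.

The \emph{tableau entries at $x$} are the numbers $a_j^\T z(B,i)$, over all bases $B$ at $x$, all $i\in B$ and all $j\in T(x)$. Exchanging $i$ for $j$ multiplies $|\det A_B|$ by $|a_j^\T z(B,i)|$. Hence for integral $A$ all tableau entries are at most $\Delta$ in absolute value.

\paragraph{Local rules, scaling, locking}
A rule is \emph{local} if it stores $O(m)$ numbers and each iteration has the following form. The rule reads the slacks $b-Ax$, the multipliers, and the column $Az$ of at most one improving pivot-direction. It performs $O(m)$ operations and makes at most one Simplex pivot. We count arithmetic operations and comparisons on real numbers, and drawing an exponential random variable counts as one operation.

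Dividing each inequality $j$ by a number $\sigma_j>0$ changes neither the bases nor the Simplex pivots. It multiplies $y_i$ by $\sigma_i$ and $a_j^\T z(B,i)$ by $\sigma_i/\sigma_j$. A local rule can therefore work with the scaled matrix, denoted $\bar A$, by storing only $\sigma$.

Our rules also \emph{lock} a set $I\subseteq B$ of rows, which then never leave the basis. Given $I$, let $y(B)\in\R^m$ consist of the multipliers on $B\setminus I$ and zeros elsewhere. Then
\begin{equation}\label{eq:y}
y(B)^\T Az=c^\T z\qquad\text{whenever }A_Iz=0 .
\end{equation}
In particular, if $y(B)\ge0$, then $x$ is optimal on the face where the rows of $I$ are tight. Finally, let $g(B,i)\in\R^m$ have entries $-a_j^\T z(B,i)$ for $j\in T(x)$ and zeros elsewhere. Its entry at $i$ is $1$, and it vanishes on $B-i$.

\paragraph{Shadows and shadow edges}
The following definition records what we need from the setting of \cite{BKS}.

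\begin{defn}
Let $x$ be a non-optimal vertex and let $v\in\R^n$. A basis $B$ at $x$ is \emph{on the $(v,c)$-shadow} if
\begin{enumerate}[1)]
\item $t_0c-v=\sum_{i\in B}\lambda_ia_i$ for some $t_0\ge0$ and $\lambda\ge0$, and
\item $v^\T z>0$ for every improving edge-direction $z$ at $x$.
\end{enumerate}
A \emph{shadow edge} $z^*$ maximizes $c^\T z/v^\T z$ over these edge-directions. We normalize it by $v^\T z^*=1$.
\end{defn}

\section{Degenerate pivots can find approximate shadow edges}\label{sec:shadow}

This section concerns a single vertex $x$ of an arbitrary LP, whose feasible region may be unbounded. We write $T=T(x)$. Our goal is the following theorem.

\begin{thm}\label{thm:shadow}
Let $B$ be a basis on the $(v,c)$-shadow at a non-optimal vertex $x$, and let $z^*$ be a shadow edge. Let $\Gamma\ge2$ be such that the tableau entries at $x$ are at most $\Gamma$ in absolute value, and the nonzero numbers $|a_j^\T z^*|$ with $j\in T$ lie in $[1/\Gamma,\Gamma]$. Given $\lambda$, $\Gamma$ and $\varepsilon,\delta\in(0,1]$, a local randomized rule stops after
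\[
O\Big(\frac{m^7}{\varepsilon^2}\log^6\frac{2m\Gamma}{\varepsilon\delta}\Big)
\]
iterations, all at $x$. With probability at least $1-\delta$, it returns a pivot-direction $z$ of its final basis that is an improving edge-direction and satisfies
\[
\frac{c^\T z}{v^\T z}\ge\frac1{1+\varepsilon}\cdot\frac{c^\T z^*}{v^\T z^*}.
\]
Otherwise it reports failure. If $A$ and $v$ are integral, one may take $\Gamma=2\Delta\|v\|_1$.
\end{thm}

We first define a random walk on the bases at $x$. We then show that it stays nearly feasible, and that it cannot stay nearly feasible for long without stopping. These facts are combined in Proposition~\ref{prop:walk}, which is also the tool for Section~\ref{sec:01}. Up to and including that proposition, $A$ is any real matrix of rank $n$, and $\kappa\ge1$ bounds the absolute values of its tableau entries at $x$.

\paragraph{Part I: A walk with shifted ratio tests}

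\begin{defn}
Let $p,d\in\R^m$, where $d$ has a negative entry. Let $\xi_1,\dots,\xi_m$ be independent exponential random variables of mean $1$. The \emph{shifted ratio test} on $(p,d)$ returns the step
\[
\alpha=\min\Big\{\frac{p_l^++\xi_l}{|d_l|}: d_l<0\Big\}
\]
and the index that attains it, and replaces $p$ by $p'=p+\alpha d$.
\end{defn}

The infeasibility created in moving from $p$ to $p'$ is $U(p,p')=\sum_l\big((p'_l)^--p_l^-\big)^+$. Clearly
\begin{equation}\label{eq:U}
U(p,p')-U(p',p)=h(p')-h(p).
\end{equation}

\begin{lem}\label{lem:test}
The index $k$ and the step $\alpha$ returned by the test have joint density $|d_k|e^{-U(p,p')}$ on the set where $d_k<0$, $\alpha>0$ and $p'_k<0$, and density zero elsewhere. Moreover, $\Pr[h(p')>h(p)+w]\le e^{-w}$ for all $w>0$.
\end{lem}
\begin{proof}
Fix $\alpha>0$. If $d_l<0$, the $l$th ratio exceeds $\alpha$ with probability $\exp(-(\alpha|d_l|-p_l^+)^+)$. Whatever the sign of $p_l$, the number $(\alpha|d_l|-p_l^+)^+$ is the $l$th term of $U(p,p+\alpha d)$. The terms with $d_l\ge0$ vanish. The density of the $k$th ratio at $\alpha$ is $|d_k|$ times its probability of exceeding $\alpha$ when $\alpha|d_k|>p_k^+$, that is, when $p'_k<0$. Otherwise it is zero. The first claim follows by independence.

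The function $\alpha\mapsto U(p,p+\alpha d)$ is continuous and nondecreasing, and it goes from $0$ to infinity. Let it take the value $w$ at $\alpha_0$. The step exceeds $\alpha_0$ with probability $e^{-w}$, and otherwise $h(p')-h(p)\le w$ by \eqref{eq:U}.
\end{proof}

\begin{defn}\label{def:walk}
The \emph{walk} takes a basis $B$ at $x$, a locked set $I\subseteq B$, a threshold $K\ge1$, and a vector $u\in\R^m$ whose entries are at most $K$ on $B$ and at most $0$ outside $B$. It sets $s=0\in\R^m$ and repeats the following iteration, each time with fresh variables $\xi_1,\dots,\xi_m$.
\begin{enumerate}
\item If $y(B)\ge0$, stop with outcome \textsc{optimal}.
\item Apply the shifted ratio test to $(u,y(B))$. This updates $u$ and selects a row $i$. If some entry of $u$ now exceeds $K$, stop with outcome \textsc{bound}.
\item If $g(B,i)\ge0$, stop with outcome \textsc{edge}, and return the edge-direction $z(B,i)$.
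\item Apply the shifted ratio test to $(s,g(B,i))$. This updates $s$ and selects a row $j$. Pivot to $B-i+j$.
\end{enumerate}
In every case the walk also returns the final vector $u$.
\end{defn}

One may think of $u$ as an approximate dual solution for a parametric objective, and of $s$ as the slacks of a virtual point near $x$. They serve only to select rows. Each pivot in Step 4 is an exact degenerate Simplex pivot of \eqref{lp}, since $y_i<0$, $j\in T$ and $a_j^\T z(B,i)>0$. Step 2 uses only variables $\xi_l$ with $l\in B$, and Step 4 only those with $l\notin B$, so the two tests use independent randomness.

The vector $u$ changes only by positive multiples of vectors $y(B)$. Hence the returned vector $u'$ agrees with the input $u$ outside $T\setminus I$, and by \eqref{eq:y} there is a $t\ge0$ with
\begin{equation}\label{eq:drift}
(u'-u)^\T Az=t\,c^\T z\qquad\text{whenever }A_Iz=0.
\end{equation}
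By Lemma~\ref{lem:test}, a selected coordinate is negative after its test. It follows by induction that, throughout the walk,
\begin{equation}\label{eq:signs}
s\le0\text{ on }B,\qquad u\le0\text{ outside }B,\qquad u\le0\text{ outside }B-i\text{ after Step 2}.
\end{equation}

Let $B_r$, $u^r$ and $s^r$ be the state after $r$ pivots, and put $y^r=y(B_r)$ and $H_r=h(u^r)+h(s^r)$. Let $(i_r,\tau_r)$ and $(j_r,\theta_r)$ be the outputs of the two tests in iteration $r$. Put $z^r=z(B_{r-1},i_r)$ and $g^r=g(B_{r-1},i_r)$, and let $\pi_r=a_{j_r}^\T z^r>0$ be the pivot element. Finally, put $\tilde x^r=\sum_{q\le r}\theta_qz^q$. Then $A_I\tilde x^r=0$, and $s^r$ agrees with $-A\tilde x^r$ on $T$ and vanishes elsewhere.

\begin{lem}\label{lem:facts}
\begin{enumerate}[(a)]
\item We have $|y^{r-1}_{i_r}|=\pi_ry^r_{j_r}$.
\item Any product of consecutive pivot elements is at most $\kappa^n$.
\item We have $\|y^r\|_\infty\le n\kappa\|y^0\|_\infty$ and $\|s^r\|_\infty\le\kappa\,h(s^r)$.
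\item If $H_r\le K$, then $\|u^r\|_\infty\le K$.
\end{enumerate}
\end{lem}
\begin{proof}
Both sides of (a) equal $c^\T z^r$ by \eqref{eq:y}. The product in (b) is a ratio $|\det A_{B'}|/|\det A_B|$ for two bases at $x$. These are joined by at most $n$ exchanges through bases at $x$, and each exchange multiplies the absolute determinant by at most $\kappa$.

For (c), let $i\in B_r\setminus I$. Then \eqref{eq:y} gives $y^r_i=-(y^0)^\T Az(B_r,i)$, which proves the first bound. The second follows from $\tilde x^r=\sum_{i\in B_r}s^r_i\,z(B_r,i)$, because $s^r\le0$ on $B_r$. For (d), the entries of $u^r$ are at least $-H_r$, and they are at most $K$ by the input condition and Step 2.
\end{proof}

\paragraph{Part II: The walk stays nearly feasible}

Each test creates one unit of infeasibility on average, so one might expect $H_k$ to grow linearly in $k$. The key lemma shows that almost all of it is removed again.

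\begin{lem}\label{lem:confine}
Let $k\ge1$ and $w>0$. Let $\mathcal E$ be the event that the walk makes at least $k$ pivots, that $H_r\le K$ for $0\le r\le k$, and that $H_k\ge H_0+w$. Then
\[
\Pr[\mathcal E]\le e^{-w}(4mk\kappa K)^{5m}.
\]
\end{lem}
\begin{proof}
We may assume that $y^0\neq0$. A \emph{history} is a tuple $\rho=(i_r,\tau_r,j_r,\theta_r)_{r=1}^k$. To integrate over histories means to sum over the indices and integrate over the steps. By Lemma~\ref{lem:test}, a history in $\mathcal E$ has density
\[
f(\rho)=\prod_{r=1}^k|y^{r-1}_{i_r}|\,\pi_r\,e^{-U(u^{r-1},u^r)-U(s^{r-1},s^r)} .
\]
Define
\[
F(\rho)=\prod_{r=1}^{k-1}y^r_{j_r}\cdot
\exp\Big(-\sum_{r=2}^kU(u^r,u^{r-1})-\sum_{r=1}^kU(s^r,s^{r-1})\Big).
\]
Using Lemma~\ref{lem:facts}(a) and \eqref{eq:U}, and then Lemma~\ref{lem:facts}(b) and (c), we obtain
\begin{equation}\label{eq:reverse}
f(\rho)=\Big(\prod_{r=1}^k\pi_r\Big)^2y^k_{j_k}\,e^{-(H_k-H_0)-U(u^1,u^0)}F(\rho)
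\le n\kappa^{2n+1}\|y^0\|_\infty\,e^{-w}F(\rho).
\end{equation}

We now compare $F$ with the density of a backward experiment. It starts from a basis $B_k\supseteq I$ at $x$, a row $j_k\in B_k\setminus I$, and an \emph{arbitrary} pair $\omega=(u,s)\in\R^{2m}$. For $r=k,\dots,1$ it does the following, with fresh randomness in each test.
\begin{itemize}
\item Apply the shifted ratio test to $(s,g(B_r,j_r))$. Call the selected row $i_r$, and set $B_{r-1}=B_r-j_r+i_r$. Write the step as $\pi_r\theta_r$, where $\pi_r=|\det A_{B_r}|/|\det A_{B_{r-1}}|$.
\item If $r>1$, apply the shifted ratio test to $(u,-y(B_{r-1}))$. Call the selected row $j_{r-1}$ and the step $\tau_r$.
\end{itemize}
The experiment is abandoned if the direction of a test has no negative entry. If completed, it produces every component of a history except $j_k$ and $\tau_1$. Let $\bar f_\omega(\rho)$ be the density of these components. For fixed $B_k$, $j_k$ and $\omega$, its integral over them is at most $1$.

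Fix $\rho\in\mathcal E$ and $\eta=(\eta',\eta'')\in(0,\frac1{mk})^{2m}$. Start the experiment from the final basis of $\rho$, its row $j_k$, and $\omega=(u^k,s^k)-\eta$. We have $g(B_r,j_r)=-g^r/\pi_r$. So if the experiment produces $\rho$, it passes through the vectors $u^r-\eta'$ and $s^r-\eta''$. By \eqref{eq:signs} we have $s^{r-1}_{i_r}\le0$ and $u^r_{j_r}\le0$. After the shift these coordinates are strictly negative, so Lemma~\ref{lem:test} gives every backward test a positive density.

The test selecting $i_r$ has prefactor $1/\pi_r$, which cancels when we change the variable from $\pi_r\theta_r$ to $\theta_r$. The test selecting $j_{r-1}$ has prefactor $y^{r-1}_{j_{r-1}}$. Hence $\bar f_\omega(\rho)$ is given by the formula for $F(\rho)$, with the shifted vectors in the exponent. The shift changes each of the $2k-1$ terms $U(\cdot,\cdot)$ by at most $m\cdot\frac1{mk}$. Therefore $F(\rho)\le e^2\bar f_\omega(\rho)$.

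By Lemma~\ref{lem:facts}(c) and (d), the point $\omega$ lies in the cube $Q=[-2\kappa K,2\kappa K]^{2m}$. Averaging over $\eta$ gives
\[
F(\rho)\le e^2(mk)^{2m}\int_Q\bar f_\omega(\rho)\,d\omega .
\]
Substitute this in \eqref{eq:reverse}, integrate over $\rho\in\mathcal E$, and exchange the order of integration. There are at most $m2^m$ pairs $(B_k,j_k)$. The step $\tau_1$ is at most $2K/\|y^0\|_\infty$, since $\|u^1-u^0\|_\infty\le2K$. The remaining components contribute at most $1$. Thus
\[
\Pr[\mathcal E]\le e^{-w}\cdot2e^2nm2^m\kappa^{2n+1}K\cdot(4mk\kappa K)^{2m}.
\]
As $n\le m$, the middle factor is at most $(4m\kappa K)^{3m}$.
\end{proof}

\paragraph{Part III: Escaping degeneracy}

For a failure probability $\beta\in(0,\frac12]$, define
\begin{equation}\label{eq:param}
X=\frac{4m\kappa K}{\beta},\qquad \Lambda=\ln X,\qquad V=60m\Lambda,\qquad N=\lceil7000m^2K^2\Lambda\rceil .
\end{equation}
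Note that $X\ge8mK$ and $1/X\le\beta/4$, and that $N\le110X^3\le X^6$. While the walk is nearly feasible, the objective value of the virtual point grows geometrically. This limits the length of the walk.

\begin{lem}\label{lem:length}
The probability that the walk makes at least $N$ pivots, with $H_r\le K$ for $0\le r\le N$, is at most $\beta/2$.
\end{lem}
\begin{proof}
Draw the random variables of the first $N$ iterations in advance, and let $\mu_r$ be the smallest one of iteration $r$. The variables $m\mu_r$ are independent and exponential of mean $1$, and $\mathbb E[(m\mu_r)^{-1/2}]=\int_0^\infty t^{-1/2}e^{-t}\,dt<2$. Put $k=N-1$. By Markov's inequality, $\prod_{r=2}^N\mu_r\ge(16m)^{-k}$ except with probability $2^{-k}\le\beta/4$. Also, $\mu_1\ge\beta/(4m)$ except with probability $\beta/4$. We show that these two inequalities exclude the event in the statement.

Suppose that the event occurs, and let $\varphi_r=c^\T\tilde x^r$. By \eqref{eq:y} and \eqref{eq:signs},
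\begin{equation}\label{eq:phi}
\varphi_r=-(y^r)^\T s^r\le K\|y^r\|_\infty .
\end{equation}
The two tests give $\tau_r|y^{r-1}_{i_r}|\ge\mu_r$ and $\theta_r\pi_r\ge\mu_r$. Lemma~\ref{lem:facts}(d) gives $\tau_r\|y^{r-1}\|_\infty\le2K$. Hence
\begin{equation}\label{eq:growth}
\varphi_r-\varphi_{r-1}=\theta_r|y^{r-1}_{i_r}|
\ge\frac{\mu_r^2\|y^{r-1}\|_\infty}{2K\pi_r}
\ge\frac{\mu_r^2}{2K^2\pi_r}\,\varphi_{r-1}.
\end{equation}
By Lemma~\ref{lem:facts}(b), $\prod_{r=2}^N\pi_r\le\kappa^n\le2^k$. So the numbers $\mu_r^2/(2K^2\pi_r)$, for $2\le r\le N$, have geometric mean at least $1/(1024m^2K^2)$. Since $t\mapsto\ln(1+e^t)$ is convex and increasing,
\[
\ln\frac{\varphi_N}{\varphi_1}\ge k\ln\Big(1+\frac1{1024m^2K^2}\Big)\ge\frac{k}{2048m^2K^2}>3\Lambda .
\]
On the other hand, \eqref{eq:growth} gives $\varphi_1\ge\mu_1^2\|y^0\|_\infty/(2K\kappa)$. By \eqref{eq:phi} and Lemma~\ref{lem:facts}(c), $\varphi_N\le n\kappa K\|y^0\|_\infty$. Thus $\varphi_N/\varphi_1\le2nX^2\le X^3$, a contradiction.
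\end{proof}

\begin{prop}\label{prop:walk}
Suppose that the input of the walk satisfies $h(u)+V\le K$. With probability at least $1-\beta$, the walk stops within $N$ iterations and returns a vector $u'$ with $h(u')\le h(u)+V$.
\end{prop}
\begin{proof}
We exclude three events. The first is that a test in the first $N$ iterations increases the infeasibility of its vector by more than $8\Lambda$. By Lemma~\ref{lem:test}, this has probability at most $2NX^{-8}\le\beta/4$. The second is that the event of Lemma~\ref{lem:confine} occurs with $w=42m\Lambda$ for some $k\le N$. This has probability at most $NX^{-42m}X^{35m}\le\beta/4$. The third is the event of Lemma~\ref{lem:length}.

Suppose that none of them occurs. If $k\le N$ were the first index with $H_k\ge H_0+w$, we would have $H_r\le H_0+w+16\Lambda\le K$ for all $r\le k$, and the second event would occur. So $H_k<H_0+w$ whenever $k\le N$ and the $k$th pivot is made. Since the third event does not occur, the walk makes fewer than $N$ pivots. Its last iteration contains at most one test, and so $h(u')\le H_0+w+8\Lambda\le h(u)+V$.
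\end{proof}

It remains to make use of the outcome \textsc{bound}. A large entry $u_j$ will certify that row $j$ is nearly tight along the unknown shadow edge.

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Put $R=m(\lfloor2\log_2\Gamma\rfloor+1)$ and $\ell=\ln(2m\Gamma/(\varepsilon\delta))$. We use \eqref{eq:param} with
\[
\kappa=2\Gamma^3,\qquad\beta=\frac{\delta}{R+1},\qquad K=4M,\qquad M=\frac{Cm^2\ell^2}{\varepsilon}.
\]
Since $\Lambda=O(\ell+\ln C)$, a large enough absolute constant $C$ ensures that $(R+1)V\le\varepsilon M$.

The rule starts with $I=\emptyset$, with $\sigma_j=\Gamma$ for all $j$, with $u_i=M\sigma_i\lambda_i$ for $i\in B$, and with $u=0$ outside $B$. It repeats two steps.
\begin{enumerate}
\item While some $u_j>K$, halve both $\sigma_j$ and $u_j$. If this makes $\sigma_j<1/\Gamma$, lock $j$ and set $u_j=0$. Such a row $j$ is in the basis by \eqref{eq:signs}.
\item Run the walk on $\bar A$ for at most $N$ iterations, and replace $u$ by the returned vector. Report failure if the walk has not stopped or if $h(u)>\varepsilon M$. Otherwise, if the outcome is \textsc{edge}, return its direction.
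\end{enumerate}
Every $\sigma_j$ stays in $[1/(2\Gamma),\Gamma]$. So $\kappa$ bounds the tableau entries of $\bar A$, and there are at most $R$ halvings. The vector $u$ is supported on $T\setminus I$, and there is always a $t\ge0$ with
\begin{equation}\label{eq:shadowrel}
u^\T\bar Az=(tc-Mv)^\T z\qquad\text{whenever }A_Iz=0.
\end{equation}
Indeed, this holds initially with $t=Mt_0$. Step 1 preserves it, and so does Step 2 by \eqref{eq:drift}.

We claim that, until a failure, $p=-\bar Az^*$ satisfies $0\le p_j\le1$ for all $j\in T$. This is true initially. While it holds, we have $A_Iz^*=0$ by the choice of $\Gamma$, and \eqref{eq:shadowrel} gives
\begin{equation}\label{eq:shadowbound}
t\,c^\T z^*+(u^+)^\T p=M+(u^-)^\T p\le(1+\varepsilon)M .
\end{equation}
Thus $u_j>4M$ implies $p_j<\frac12$, and halving $\sigma_j$ preserves the claim.

Since $A_Iz^*=0$, the outcome \textsc{optimal} cannot occur. Every outcome \textsc{bound} without a failure causes a halving, so there are at most $R+1$ walks. Initially $h(u)=0$, and Step 1 does not change $h(u)$. By Proposition~\ref{prop:walk} and the inequality $(R+1)V\le\varepsilon M\le K$, the probability of failure is at most $(R+1)\beta=\delta$. Counting each halving as an iteration, there are at most $(R+1)N+R=O(m^7\ell^6/\varepsilon^2)$ iterations.

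Suppose that $z=z(B',i)$ is returned. Then $\bar Az$ vanishes on $B'-i$ and is nonpositive on $T$, while $u\le0$ outside $B'-i$. So $u^\T\bar Az\ge0$, and \eqref{eq:shadowrel} gives $t\,c^\T z\ge Mv^\T z>0$. By \eqref{eq:shadowbound},
\[
\frac{c^\T z}{v^\T z}\ge\frac Mt\ge\frac{c^\T z^*}{1+\varepsilon}.
\]

Finally, let $A$ and $v$ be integral. Then $z^*$ is a positive multiple of a vector $\hat z$ of signed maximal minors of $n-1$ rows of $A$. Each $a_j^\T\hat z$ is an integer of absolute value at most $\Delta$, and $1\le v^\T\hat z\le\Delta\|v\|_1$. So $\Gamma=2\Delta\|v\|_1$ has the required properties.
\end{proof}

\section{A local pivot rule for 0/1 and half-integral LPs}\label{sec:01}

In this section $A$ is integral, the feasible region is a polytope with vertices in $\{0,\frac12,1\}^n$, and the system includes the $2n$ \emph{box rows} $-x_k\le0$ and $x_k\le1$.

An arbitrary basis need not lie on a useful shadow. Indeed, an example in \cite{BKS} shows that Simplex pivots may be forced along an edge of negligible gain. The rule of \cite{BKS} avoids this by first moving to the basis of tight box rows, with exchanges that need not be improving. We accept such edges, and use them to build a shadow. When a box row enters the basis at the end of an edge, we add a multiple of it to the parametric objective. The first edge that leaves one of these rows will have a large gain.

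Let $\ell=\ln(2m\Delta)$. We use \eqref{eq:param} with
\[
\kappa=8n\Delta^2,\qquad\beta=\frac1{2(n+1)^2},\qquad K=(8n+2)M,\qquad M=Cmn^2\ell .
\]
Again $\Lambda=O(\ell+\ln C)$, and we fix an absolute constant $C$ for which $(n+1)^2V\le M$.

\begin{defn}\label{def:rule}
The \emph{Drifting Shadow} pivot rule starts with $I=\emptyset$. It sets $\sigma_j=1$ for box rows, and sets every other $\sigma_j$ to the least power of two that is at least $n\Delta$. It proceeds in \emph{epochs}, each continuing from the basis where the previous one ended. An epoch sets $S=\emptyset$ and $u=0$, and repeats the following.
\begin{enumerate}
\item Run the walk on $\bar A$ for at most $N$ iterations, and replace $u$ by the returned vector. If the walk has not stopped or if $h(u)>M$, \emph{abort} the epoch.
\item If the outcome is \textsc{optimal}, terminate.
\item If the outcome is \textsc{bound}, choose $j$ with $u_j>K$ and halve $\sigma_j$. Lock $j$ if now $\sigma_j=\frac14$. End the epoch.
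\item If the outcome is \textsc{edge}, pivot along this edge to the next vertex $x^{\mathrm{new}}$, letting a box row enter whenever one can.
\begin{enumerate}[(a)]
\item If some row of $S$ is not tight at $x^{\mathrm{new}}$, end the epoch.
\item Otherwise, if a box row $j$ entered, add $j$ to $S$ and increase $u_j$ by $4M\sigma_j$.
\end{enumerate}
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:main}
Let \eqref{lp} be an LP over a polytope with vertices in $\{0,\frac12,1\}^n$. Suppose that $A$ is integral with subdeterminants at most $\Delta$ in absolute value, and that the system includes the box rows. The Drifting Shadow rule is local and makes only Simplex pivots. For every $c\in\R^n$ and every initial basis, it terminates at an optimal vertex after an expected number of iterations that is
\[
O\big(m^5n^9\log^4(2m\Delta)\big).
\]
\end{thm}

We first check that the rule is well defined. By \eqref{eq:signs}, the row chosen in Step 3 is in the basis, and it is unlocked because $u=0$ on $I$. Every $\sigma_j$ therefore stays in $[\frac14,2n\Delta]$, so $\kappa$ bounds the tableau entries of $\bar A$ at every vertex. The entering row in Step 4 has $u_j\le0$ before any increase, and so $u_j\le4M\le K$ after it. Hence each walk receives a valid input.

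Until an epoch ends, all rows of $S$ are tight at the current vertex, and so $|S|\le n$. By \eqref{eq:drift} and Step 4(b), there is always a $t\ge0$ with
\begin{equation}\label{eq:rel}
u^\T\bar Az=t\,c^\T z+4M\sum_{j\in S}a_j^\T z\qquad\text{whenever }A_Iz=0.
\end{equation}

Call a row \emph{relevant} if it is tight at some vertex. Only relevant rows can have $u_j\ne0$. The slack of a relevant row $j$ at a vertex is the product of $a_j$ with a difference of two vertices. It is thus a multiple of $\frac12$ between $0$ and $n\Delta$. Let $x^*$ be an optimal vertex.

\begin{lem}\label{lem:progress}
Let $x$ denote the current vertex.
\begin{enumerate}[(a)]
\item At all times, every vertex $x'$ with $c^\T x'\ge c^\T x$ satisfies $b_j-a_j^\T x'\le\sigma_j$ for all relevant rows $j$. In particular, all locked rows are tight at $x'$.
\item If an epoch ends in Step 4(a), then $c^\T(x^{\mathrm{new}}-x)\ge c^\T(x^*-x)/(4n+1)$.
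\end{enumerate}
\end{lem}
\begin{proof}
Statement (a) holds initially, and moving to a better vertex preserves it. Its last sentence follows from the first, because a slack of at most $\frac14$ is zero.

Assume (a), and consider the end of a walk that does not abort the epoch, so that $h(u)\le M$. Let $x'$ be a vertex as in (a), and let $p(x')$ be its vector of scaled slacks $(b_j-a_j^\T x')/\sigma_j$. Since $A_I(x'-x)=0$, equation \eqref{eq:rel} gives
\begin{equation}\label{eq:identity}
t\,c^\T(x'-x)+u^\T p(x')=u^\T p(x)+4M\sum_{j\in S}(b_j-a_j^\T x').
\end{equation}
The vector $p(x)$ vanishes on the basis, and $u\le0$ elsewhere. By (a), it follows that $-M\le u^\T p(x)\le0$. Also by (a), $(u^-)^\T p(x')\le M$. The sum in \eqref{eq:identity} is at most $n$. Therefore
\begin{equation}\label{eq:bound}
t\,c^\T(x'-x)+(u^+)^\T p(x')\le(4n+1)M=K/2 .
\end{equation}
If $u_j>K$, this gives $p_j(x')<\frac12$. So Step 3 preserves (a).

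For (b), let $B$ be the basis and $i$ the leaving row. The vector $p(x^{\mathrm{new}})$ vanishes on $B-i$, so $u^\T p(x^{\mathrm{new}})\le0$ by \eqref{eq:signs}. Some row of $S$ has slack at least $\frac12$ at $x^{\mathrm{new}}$. Hence \eqref{eq:identity} gives $t\,c^\T(x^{\mathrm{new}}-x)\ge-M+2M=M$, and in particular $t>0$. Taking $x'=x^*$ in \eqref{eq:bound} gives $t\,c^\T(x^*-x)\le(4n+1)M$, and (b) follows.
\end{proof}

\begin{lem}\label{lem:epoch}
An epoch contains at most $(n+1)^2$ walks. Conditioned on everything that precedes it, it is aborted with probability at most $\frac12$.
\end{lem}
\begin{proof}
A box row can enter in Step 4 exactly when it is tight at $x^{\mathrm{new}}$ and not at $x$. If there is no such row, every coordinate that changes along the edge ends at $\frac12$. The number of coordinates equal to $\frac12$ then increases, and this can happen at most $n$ times in a row. Every other walk either ends the epoch or enlarges $S$. So there are at most $n+1$ walks for each of the $n+1$ possible values of $|S|$.

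The epoch starts with $h(u)=0$, and Step 4(b) does not increase $h(u)$. Since $(n+1)^2V\le M\le K$, we can apply Proposition~\ref{prop:walk} to the walks in turn. With probability at least $1-(n+1)^2\beta=\frac12$, each stops in time and increases $h(u)$ by at most $V$. In that case the epoch is not aborted.
\end{proof}

To obtain a bound independent of $c$, we use a known lemma.

\begin{lem}[Goemans; see \cite{Rad}]\label{lem:goemans}
Let $\gamma\in\R^k$ and $d^1,\dots,d^q\in\{0,\pm1\}^k$ satisfy $0<\gamma^\T d^{r+1}\le\frac12\gamma^\T d^r$ for all $r<q$. Then $q=O(k\log(2k))$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Definitions~\ref{def:walk} and~\ref{def:rule}, the rule is local and every pivot is a Simplex pivot. If the rule terminates, the current vertex is optimal on the face of the locked rows. This face contains $x^*$ by Lemma~\ref{lem:progress}(a), so the vertex is optimal.

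At most $m\log_2(8n\Delta)=O(m\ell)$ epochs end in Step 3. The gap $c^\T(x^*-x)$ never increases, and by Lemma~\ref{lem:progress}(b) it is at least halved by any $4n+1$ epochs that end in Step 4(a). The vector $2(x^*-x)$ is a sum of two vectors in $\{0,\pm1\}^n$. So Lemma~\ref{lem:goemans}, with $k=2n$ and $\gamma=(c,c)$, shows that $O(n^2\log(2n))$ epochs end in Step 4(a).

Thus every run has $O(mn\ell)$ epochs that are not aborted. By Lemma~\ref{lem:epoch}, the expected number of all epochs is at most twice this bound. Each epoch has at most $(n+1)^2N=O(m^4n^8\ell^3)$ iterations, and the theorem follows.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{thm:main}, one can choose $\Delta$ so that the expected number of pivots is bounded by a polynomial in $m$ alone, in each of the following cases:
\begin{enumerate}[(a)]
\item the entries of $A$ have bit length bounded by a fixed polynomial in $m$;
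\item the polytope is full-dimensional, and every row of $A$ is a box row or a primitive integer facet normal.
\end{enumerate}
\end{cor}
\begin{proof}
Case (a) follows from Hadamard's inequality. In case (b), each facet normal is proportional to the vector of signed maximal minors of $n-1$ vectors in $\{0,\pm1,\pm2\}^n$. Its entries therefore have $O(n\log(2n))$ bits, and (a) applies.
\end{proof}

We have not tried to reduce the exponents, and we make no claim about practical performance. The count in Lemma~\ref{lem:epoch} is where half-integrality matters most. It fails for lattice polytopes in $[0,3]^n$, whose monotone diameter can be exponential in $n$ \cite{Bla26}. We leave open whether a local rule for 0/1-LPs can achieve a bound polynomial in $n$ alone.

\subsection{Reaching an Optimal Basis}

The Drifting Shadow rule stops once it knows that its vertex is optimal. At that point, locked rows may still have negative multipliers. If an optimal basis is wanted, we can apply Theorem~\ref{thm:shadow} to the dual problem. The bound for this last stage does depend on $c$.

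\begin{prop}
Let $A$ and $c\ne0$ be integral, and let $x$ be an optimal vertex of \eqref{lp}. From any basis at $x$, a local randomized rule reaches an optimal basis with an expected number of degenerate Simplex pivots that is $O(m^7\log^6(2m\Delta\|c\|_1))$.
\end{prop}
\begin{proof}
Unlock all rows, and let $T=T(x)$. The space $W=\{q\in\R^T:A_T^\T q\in\R c\}$ has dimension $|T|-n+1$. Define the linear function $t$ on $W$ by $A_T^\T q=t(q)c$, and consider the LP
\[
\max\{t(q):q\in W,\ -q_j\le0\text{ for all }j\in T\}.\tag{D}
\]
In coordinates for $W$, it has the form \eqref{lp}. Since $x$ is optimal, the vertex $0$ of (D) is not optimal. The bases of (D) are the sets $T\setminus E$ such that $|E|=n-1$ and the rows of $E$ together with $c$ are linearly independent.

For such a set $E$, define $z$ by $A_Ez=0$ and $c^\T z=1$. Then $t(q)=\sum_{j\in T\setminus E}(a_j^\T z)q_j$, so the multiplier of row $j$ in (D) is $-a_j^\T z$. It is negative exactly when $j$ blocks $z$ in \eqref{lp}. The pivot-direction for such a row $j$ in (D) is $(a_j^\T z)\,y(E+j)$, restricted to $T$. It is an edge-direction exactly when $E+j$ is an optimal basis of \eqref{lp}. Otherwise it is blocked by the rows $i$ with $y_i(E+j)<0$, and the pivot replaces $E$ by $E+j-i$.

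If the given basis $B$ is not optimal, start from $E=B-i$ for some $i$ with $y_i<0$. By the previous paragraph, Simplex pivots in (D) are carried out by degenerate Simplex pivots in \eqref{lp}, with the roles of the objective row and the pivot column exchanged. An improving edge-direction of (D) gives an optimal basis.

Apply Theorem~\ref{thm:shadow} to (D) with $\varepsilon=1$ and $\delta=\frac12$, taking for $v$ the function $\sum_{j\in T\setminus E}q_j$. This function is positive on all nonzero feasible points, and the current basis is on the shadow with $t_0=0$ and $\lambda=\mathbf 1$. Let $\Delta'=\Delta\|c\|_1$, which bounds the subdeterminants of $A$ with the row $c$ appended. By Cramer's rule, the tableau entries of (D) are at most $\Delta'$ in absolute value. Likewise, each improving edge-direction is a multiple of a nonnegative integer vector with entries at most $\Delta'$. So we may take $\Gamma=2m\Delta'$. After a failure we start again from the current basis. The expected number of attempts is at most two.
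\end{proof}

\end{document}
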